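# A CONVEXITY PERSPECTIVE ON THE DELAY BETWEEN EPISTEMIC-UNCERTAINTY PEAKS IN GROKKING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A model can fit its training data well before it generalizes. In a recently studied Bayesian linear model, epistemic uncertainty (EU) records this lag: it peaks first on the training inputs and later on fresh ones, with a separation set by the lower edge of the Marchenko–Pastur law. The existing proof expands both risks at that edge and then inverts the expansions. We give a shorter proof that needs neither step. Equating the risks at the two peaks yields an exact identity for the delay, and two applications of Jensen's inequality turn this identity into the delay formula. The argument never uses the Marchenko–Pastur density, so it also covers other spectra, including finite ones. It further shows that the asymptotic formula is an upper bound before any limit is taken.

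## 1 INTRODUCTION

*Grokking* is the onset of generalization long after the training set has been fit (Power et al., 2022). It already occurs in linear regression, where the delay can be computed (Levi et al., 2024). Anonymous (2027), hereafter the source paper, connects this delay to epistemic uncertainty under Gaussian variational inference. Its main theorem (Theorem 4.1, restated as Theorem D.3) says that if the empirical and generalization EU curves peak in the late-time regime, then

$$t_{\rm gen}-t_{\rm emp}\simeq\frac{\log\frac{1}{1-\sqrt\lambda}}{\frac{n}{\sigma^2}(1-\sqrt\lambda)^2+\frac1{\tau^2}}.\tag{1}$$

Here $t_{\rm emp},t_{\rm gen}$ are the peak times, $\lambda=d/n<1$ is the aspect ratio, and $\sigma^2,\tau^2$ are the likelihood and prior variances.

The proof given there starts from the square-root behavior of the Marchenko–Pastur density at its lower edge. It extracts an expansion $Kt^{-3/2}e^{-\kappa t}$ for each risk, compares the prefactors, solves asymptotically for each peak time, and subtracts, discarding a term in $\log(t_{\rm gen}/t_{\rm emp})$. Most of what is computed along the way cancels from (1). In this note, we estimate the difference of the peak times directly, without locating either peak.

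**Contributions.** We make two contributions. **(1) We give an elementary proof of the delay theorem.** It consists of one identity and two uses of Jensen's inequality, and it relies on no lemma of the source paper. **(2) We obtain more from the same argument.** The formula is an upper bound whenever both peaks occur at positive times, its relative error vanishes uniformly in $n,\sigma,\tau$, and it depends on the spectrum only through the lower edge.

**Related Work.** Closest to this note are the source paper, a preprint of the same title that states the result as its Theorem 5.1 (Qchohi & Rossi, 2026), and Levi et al. (2024). The last of these derives the analogue of (1) for accuracy thresholds under gradient flow, also by inverting late-time expansions. The model and the formula are due to these works. Other analyses quantify grokking times in ridge regression (Xu et al., 2026), along empirical null directions under weight decay (Kim, 2026), and in a planted-feature model (Gning & Dohmatob, 2026). Our tools are classical. The first Jensen step is the tangent-line form of logarithmic convexity for self-adjoint linear flows (see Agmon & Nirenberg, 1963; Miller, 1975). The second is a standard way to see that a Gibbs measure concentrates at its lowest energy (see Hwang, 1980, for such limits). To our knowledge, they have not previously been combined to prove (1).

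## 2 Spectral Risks and Threshold-Model Uncertainty

This section records the hypotheses of the theorem, which are those of the source paper. Appendix A shows how they arise from the variational dynamics.

### 2.1 Empirical and Generalization Risks

The model is Bayesian linear regression on $n$ standard Gaussian inputs in $\mathbb R^d$, trained by Bures–Wasserstein gradient flow (Lambert et al., 2022). An eigenmode of the training covariance with eigenvalue $\nu$ contributes to the excess risks a term that decays at rate

$$\kappa(\nu)=2(\beta\nu+\gamma),\qquad \beta=n/\sigma^2,\qquad\gamma=1/\tau^2.$$

For a constant $C_0>0$ and a spectral law $\rho$, the excess risks are

$$L_{\rm emp}(t)=C_0\,\mathbb E_{\nu\sim\rho}\big[\nu e^{-\kappa(\nu)t}\big],\qquad L_{\rm gen}(t)=C_0\,\mathbb E_{\nu\sim\rho}\big[e^{-\kappa(\nu)t}\big].\tag{2}$$

We allow any compactly supported probability law $\rho$ whose support has minimum $\nu_-\in(0,1)$. The source paper takes the Marchenko–Pastur law $\mathrm{MP}(\lambda)$ with $0<\lambda<1$, for which $\nu_-=(1-\sqrt\lambda)^2$.

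### 2.2 Epistemic Uncertainty

A prediction counts as a success when its squared residual is at most $\epsilon>0$. For $r\in\{\mathrm{emp},\mathrm{gen}\}$, the success probability and its epistemic uncertainty are modeled by

$$p_r(t)=\operatorname{erf}\sqrt{\frac{\epsilon}{4L_r(t)}},\qquad \mathrm{EU}_r(t)=h_2(p_r(t)),\tag{3}$$

where $h_2(p)=-p\log p-(1-p)\log(1-p)$.

## 3 From Equal Risks to the Delay Formula

We first check that both curves peak at the same risk level. We then show that this equality alone determines the delay.

**Lemma 3.1** (Common risk level of the peaks)**.** *Let $c=\epsilon/(4(\operatorname{erf}^{-1}(1/2))^2)$. Each curve $\mathrm{EU}_r$ has a unique maximizer $t_r\ge0$. It is positive exactly when $L_r(0)>c$, and in that case $L_r(t_r)=c$.*

*Proof.* By (2), $L_r$ decreases continuously and strictly to $0$. Hence $p_r$ increases continuously and strictly to $1$, and it equals $1/2$ exactly when $L_r=c$. The function $h_2$ increases strictly up to $1/2$ and decreases strictly afterwards. □

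We measure lateness by the dimensionless time $s=2\beta t_{\rm emp}$, so the late-time regime is $s\to\infty$. By the lemma, this regime is reached by letting $\epsilon\to0$ with the other parameters fixed. Write

$$\Delta=t_{\rm gen}-t_{\rm emp},\qquad D(\nu)=\frac{\log(1/\nu)}{\kappa(\nu)}.$$

If the spectrum consisted of the single eigenvalue $\nu$, the delay would be exactly $D(\nu)$.

**Theorem 3.1** (Separation of the uncertainty peaks)**.** *Suppose both curves peak at positive times. Then $\Delta\le D(\nu_-)$, and*

$$\frac{\Delta}{D(\nu_-)}\longrightarrow1\qquad\text{as }s\to\infty,$$

*uniformly in $n,\sigma,\tau,C_0,\epsilon$ for fixed $\rho$. For $\rho=\mathrm{MP}(\lambda)$, the quantity $D(\nu_-)$ is the right-hand side of (1).*

*Proof.* Define the weighted average

$$\langle f\rangle=\frac{\mathbb E[f(\nu)e^{-s\nu}]}{\mathbb E[e^{-s\nu}]},\qquad\text{and let } m=\langle\nu\rangle\ge\nu_-.$$

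By Lemma 3.1, $L_{\rm gen}(t_{\rm emp}+\Delta)=L_{\rm emp}(t_{\rm emp})$. Dividing by $L_{\rm gen}(t_{\rm emp})$ gives

$$\big\langle e^{-\kappa(\nu)\Delta}\big\rangle=m.\tag{4}$$

Since $\kappa$ is affine, Jensen's inequality in (4) gives $e^{-\kappa(m)\Delta}\le m$. If $\Delta\ge0$, then (4) also gives $\nu_-\le m\le e^{-\kappa(\nu_-)\Delta}$. Taking logarithms,

$$D(m)\le\Delta\le D(\nu_-),\tag{5}$$

where the upper bound is trivial if $\Delta<0$.

It remains to see that $m\to\nu_-$. For any $u>\nu_-$ we have $\rho([0,u])>0$, and Jensen's inequality gives

$$e^{sm}\le\langle e^{s\nu}\rangle=\frac1{\mathbb E[e^{-s\nu}]}\le\frac{e^{su}}{\rho([0,u])}.\tag{6}$$

Thus $\limsup_{s\to\infty}m\le u$ for every $u>\nu_-$. So $m\to\nu_-$, and (5) gives the limit. It is uniform because $m$ depends only on $\rho$ and $s$, while $\kappa(m)/\kappa(\nu_-)$ lies between $1$ and $m/\nu_-$. □

This completes the proof of (1). The quantity $m$ is the mean eigenvalue of the error that remains at the empirical peak. The delay lies between the single-mode delays at $m$ and at the edge, and the two agree in the limit because only the slowest modes survive.

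**Remark 3.1** (Approximate hypotheses). The source paper writes (2) and (3) as leading-order approximations, and the proof tolerates this reading. Suppose that at the peaks (2) holds up to factors $1+o(1)$ and the probabilities in (3) equal $1/2+o(1)$. The expressions in (2) then satisfy $\theta:=L_{\rm gen}(t_{\rm gen})/L_{\rm emp}(t_{\rm emp})\to1$, and the right side of (4) becomes $\theta m$. Once $\theta\nu_-<1$, the same two inequalities give

$$\frac{\log(1/(\theta m))}{\kappa(m)}\le\Delta\le\frac{\log(1/(\theta\nu_-))}{\kappa(\nu_-)}.$$

Both bounds are $(1+o(1))D(\nu_-)$.

**Remark 3.2** (Accuracy thresholds). The value of $c$ plays no role, so the proof applies to any common risk level. The level $\epsilon/8$ gives the accuracy-based delay in Theorem D.2 of the source paper. The proof also allows $\gamma=0$, and taking $\beta=2\eta_0$ then gives the formula of Levi et al. (2024) for learning rate $\eta_0$.

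## 4 Finite Times and Finite Spectra

The bounds (5) hold before any limit is taken. We record two consequences, proved in Appendix B. Neither is needed for Theorem 3.1.

**An explicit error bound.** The shape of the Marchenko–Pastur density becomes relevant when one asks how fast the limit is reached.

**Proposition 4.1** (Finite-time bounds)**.** *In Theorem 3.1, let $\rho=\mathrm{MP}(\lambda)$ and suppose $\nu_-+3/(2s)\le1$. Then*

$$D\Big(\nu_-+\frac3{2s}\Big)\le\Delta\le D(\nu_-).$$

The shift $3/(2s)$ is small relative to the edge when $s(1-\sqrt\lambda)^2\gg1$. This is consistent with the source paper's report that agreement with (1) degrades as $\lambda\to1$.

**Joint limits.** Taking $\rho=\mathrm{MP}(\lambda)$ sends the dimension to infinity before the time. This order is unnecessary.

**Corollary 4.1** (Sample spectra)**.** *Let $\nu_1,\dots,\nu_d$ be the eigenvalues of $X^\top X/n$, where $X\in\mathbb R^{n\times d}$ has independent standard Gaussian entries and $d/n\to\lambda\in(0,1)$. In (2), take the probability law $\rho_n=\sum_i\pi_i\delta_{\nu_i}$, with $\pi_i\ge a/d$ for a constant $a>0$. Suppose both curves peak at positive times and $s\to\infty$, at any rate, as $n\to\infty$. Then $\Delta/D((1-\sqrt\lambda)^2)\to1$ almost surely.*

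## 5 Conclusion and Limitations

We proved the delay formula for epistemic-uncertainty peaks by comparing the two risks directly. Convexity places the delay between two single-mode delays, which merge at late times. The edge exponent, the prefactors and the individual peak times are never computed.

**Limitations.** As in the source theorem, the model (2)–(3) is a hypothesis. We do not bound the error of the matched-interpolation and Gaussian-residual approximations that lead to it. Our argument bypasses the $t^{-3/2}$ expansion of the individual risks and does not reprove it. It makes no claim about transformers.

## AI USE STATEMENT

This note, including its proofs, was produced by an AI system. The proofs have not been machine-checked.

## A From Variational Inference to the Spectral Model

This appendix summarizes the source paper's construction of (2) and (3) and marks its modeling assumptions.

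### A.1 Excess risks

Let $\widehat\Sigma=X^\top X/n$ and $A=\beta\widehat\Sigma+\gamma I$. The variational distribution $q_t=\mathcal N(\mu_t,\Sigma_t)$ follows

$$\dot\mu_t=\sigma^{-2}X^\top y-A\mu_t,\qquad\dot\Sigma_t=2I-A\Sigma_t-\Sigma_tA.$$

Put $\mu_\infty=\sigma^{-2}A^{-1}X^\top y$, $v=\mu_0-\mu_\infty$ and $E_t=e^{-At}$. Differentiation confirms that

$$\mu_t=\mu_\infty+E_tv,\qquad\Sigma_t=A^{-1}+E_t(\Sigma_0-A^{-1})E_t.$$

The empirical and population risks for the loss $\frac12(y-x^\top w)^2$ are quadratic in $w$, with Hessians $H_{\rm emp}=\widehat\Sigma$ and $H_{\rm gen}=I$. Let $g_r$ denote their gradients at $\mu_\infty$. The expected risk under $q_t$ exceeds its limit by

$$g_r^\top E_tv+\tfrac12\operatorname{Tr}(H_rE_tME_t),\qquad M=vv^\top+\Sigma_0-A^{-1}.$$

The *matched-interpolation assumption* drops the first term. Take an orthonormal eigenbasis $e_i$ of $\widehat\Sigma$ with eigenvalues $\nu_i$, and set $\omega_i=\frac12e_i^\top Me_i$. Since $E_te_i=e^{-\kappa(\nu_i)t/2}e_i$, the trace terms are

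$$L_{\rm emp}(t)=\sum_i\omega_i\nu_ie^{-\kappa(\nu_i)t},\qquad L_{\rm gen}(t)=\sum_i\omega_ie^{-\kappa(\nu_i)t}.$$

The *self-averaging assumption* sets $\omega_i=C_0/d$, where $C_0=\frac12\operatorname{Tr}M$ must be positive for (3) to be defined. This gives (2) with the empirical spectral law, which the source paper replaces by its limit $\mathrm{MP}(\lambda)$.

### A.2 Threshold uncertainty

For a fixed data point, the indicator $\mathbb 1\{(y-x^\top w)^2\le\epsilon\}$ is a function of $w$. Its mutual information with $w\sim q_t$ is therefore its entropy, which is $h_2$ of the success probability. The *Gaussian-residual assumption* models the residual as $\mathcal N(0,2L_r(t))$. This law gives mass $\operatorname{erf}\sqrt{\epsilon/(4L_r(t))}$ to $[-\sqrt\epsilon,\sqrt\epsilon]$, which is (3).

## B Proofs for Finite Times and Finite Spectra

### B.1 Proof of Proposition 4.1

Let $\nu_+=(1+\sqrt\lambda)^2$. On $[\nu_-,\nu_+]$, the Marchenko–Pastur density is $(\nu-\nu_-)^{1/2}g(\nu)$, where $g(\nu)=\sqrt{\nu_+-\nu}/(2\pi\lambda\nu)$ is decreasing. The function $(\nu-\nu_-)^{3/2}g(\nu)e^{-s\nu}$ is absolutely continuous and vanishes at both endpoints. Integrating its derivative and dropping the nonpositive term that contains $g'$ gives

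$$0\le\int_{\nu_-}^{\nu_+}\Big(\frac32-s(\nu-\nu_-)\Big)(\nu-\nu_-)^{1/2}g(\nu)e^{-s\nu}\,d\nu.$$

Hence $m\le\nu_-+3/(2s)$. Since $D$ is decreasing on $(0,1]$, the claim follows from (5). □

### B.2 Proof of Corollary 4.1

Write $\nu_*=(1-\sqrt\lambda)^2$. We use two published facts. Almost surely, $d^{-1}\sum_i\delta_{\nu_i}$ converges weakly to $\mathrm{MP}(\lambda)$ (the Marchenko–Pastur theorem; Marchenko & Pastur, 1967), and $\nu_{\min}:=\min_i\nu_i\to\nu_*$ (Silverstein, 1985). We work on this event.

For large $n$ we have $\nu_{\min}\in(0,1)$, so (5) gives $D(m)\le\Delta\le D(\nu_{\min})$. For every $u>\nu_*$,

$$\liminf_{n}\rho_n([0,u])\ge a\,\mathrm{MP}(\lambda)([0,u])>0,$$

so (6) gives $\limsup_n m\le u$. Together with $m\ge\nu_{\min}$, this shows that $m\to\nu_*$.

Finally, $\kappa(x)/\kappa(\nu_*)$ lies between $1$ and $x/\nu_*$ for every $x>0$. Thus $D(x)/D(\nu_*)\to1$ as $x\to\nu_*$, uniformly in $\beta$ and $\gamma$. Applying this to $x=m$ and $x=\nu_{\min}$ completes the proof. □
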